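# Identifying the Rules in a Random Rule Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Random Rule Model, choice frequencies average the recommendations of the rules that do not abstain. We ask what the frequencies reveal when a group of menus shares a weight vector but the rules themselves are unknown. On a connected group of menus, two libraries of linearly independent rules impose the same polynomial equalities on choice probabilities if and only if they are related by linear recodings and two explicit nonlinear operations, inversion and transposition. This classification covers stochastic rules and menus of any size, and does not assume a generic library. For deterministic rules and two-sided binary menus, it yields a checkable condition. Suppose the matrix recording which pairs of rules disagree has full column rank and more distinct rows than columns. Then, for almost all weights, one vector of choice probabilities identifies every recommendation, every abstention and all relative weights, among deterministic libraries with no more rules.

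## 1 Introduction

Procedural models of choice attribute behavior to named heuristics. In the Random Rule Model of Seror (2026a), each rule recommends an option or abstains, and choice probabilities are weighted averages over the active rules. Seror identifies the weights once the analyst has supplied the rules. The behavioral interpretation, however, depends on a prior question. Could a different list of rules, with different weights, have produced the same choices?

This paper answers that question. We keep the assumption that a group of menus shares a weight vector. We place no functional form on the gate, the map from environments to weights, and we allow a rule to behave arbitrarily from one menu to the next.

Abstention is what makes the problem hard. If every rule is always active, choice probabilities are linear in the weights, and the only ambiguity is a change of basis. With abstention, each probability has its own unobserved denominator. Two libraries can then generate the same data at weights that are related nonlinearly.

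The main result, Theorem 1, lists all the ways in which this can happen. On a connected group of menus, and after redundant rules are removed, every equivalence is composed of three moves: a linear *recoding*, an *inversion* of a Bradley–Terry structure, and a *transposition* of a matrix of comparisons. The last two require special structure. When that structure is absent, the library is determined up to recoding (Corollary 2).

The classification is algebraic, but it governs finite data. For almost all weights, a single vector of choice probabilities rules out every other deterministic library of no greater size. Finitely many vectors do the same for stochastic rules (Theorem 3). On binary menus, a rank condition on pairwise disagreements, with one surplus row, identifies a deterministic library up to the names of its rules (Theorem 4). Recovery remains exact under small errors in the frequencies (Theorem 5).

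**Related literature.** Seror (2026a, 2026b) works with a maintained library. Kops, Manzini, Mariotti and Pasichnichenko (2026) identify type distributions when the analyst knows which options each type may choose. Dardanoni et al. (2023) use joint choices across menus. Unknown components are recovered from linear mixtures by Farias, Jagabathula and Shah (2013) and Behr and Munk (2017), who exploit discreteness, and are partially identified by Henry, Kitamura and Salanié (2014), who exploit variation in the weights. We use both ideas in Theorem 3, but our mixtures are not linear. With a known library, the binary model is the team comparison model of Huang, Weng and Lin (2006).

The closest mathematical results come from other fields. In computer vision, a menu corresponds to a camera and a weight vector to a scene point. Hartley and Schaffalitzky (2009) and Ito, Miura and Ueda (2020) show that *general* cameras are determined up to a linear map, apart from a twofold ambiguity that is our transposition. Libraries of zeros and ones need not be general. The case of $F$ rules and $F$ binary menus leads to matrices with equal principal minors. These were classified by Chatterjee, Ghosh, Gurjar and Raj (2025), following Loewy (1986) and Al Ahmadieh (2023), and we use their theorem as one base case. To our knowledge, Theorem 1 is the first classification for arbitrary configurations. Its form is modeled on Whitney's (1933) theorem on graphs with the same cycles.

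The proof compares two projective structures through second derivatives, as in web geometry (Blaschke and Bol, 1938). Its key step shows that a 3-connected real hyperplane arrangement with a nontrivial quadratic logarithmic vector field is graphic. Tohăneanu (2016) classified arrangements with such fields in rank three.

## 2 Model

### 2.1 Setup

Let $\mathcal T$ be a finite set of menus, where menu $t$ has $n_t$ options. A *library* of $F$ rules is a family $K=(K_t)_{t\in\mathcal T}$ of nonnegative $n_t\times F$ matrices with column sums at most one. Entry $(i,f)$ of $K_t$ is the probability that rule $f$ recommends option $i$. With the remaining probability the rule abstains. The library is *deterministic* if all entries are zero or one.

An *environment* is a weight vector $\omega\in\mathbb R^F_{++}$ common to the menus. It may represent a value of the gate features, a subject pool, or a treatment. Choice probabilities are conditional on activity:

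$$p_t(\omega)=\frac{K_t\omega}{\mathbf 1^\top K_t\omega}.$$

We assume $\operatorname{rank}K_t\ge2$, since otherwise $p_t$ does not depend on $\omega$. For deterministic rules on a binary menu, this says that the menu is two-sided. The rows of $K_t$ are then the decisive-side indicators $\kappa^L_t,\kappa^R_t$, and we call this pair the *pattern* of the menu.

A *rival* is a library with at most $F$ rules that reproduces the observed probabilities, using some positive weight vector in each environment. A bound on size is unavoidable: rules that are each active on a single menu can reproduce any data.

### 2.2 Equivalence

It is convenient to allow negative entries. A *system* is any family of real $n_t\times F$ matrices of rank at least two. Let $X(K)$ be the Zariski closure of the set of points

$$\big([K_t\omega]\big)_{t\in\mathcal T}\in\prod_t\mathbb P^{\,n_t-1}.$$

This irreducible variety records all polynomial equalities that the model imposes on choice probabilities.

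**Definition 1.** Systems $K$ and $K'$ are *equivalent* if $X(K)=X(K')$.

### 2.3 Rank and connectedness

Let $V$ be the space of linear forms on $\mathbb R^F$, and let $E_t\subseteq V$ be the row space of $K_t$. For $S\subseteq\mathcal T$, put

$$U_t=\{\alpha\in E_t:\alpha(\omega)=0\},\qquad V_S=\sum_{t\in S}E_t,\qquad U_S=\sum_{t\in S}U_t.$$

Let $r(S)=\dim U_S$ at *generic* $\omega$, meaning outside a proper algebraic set. On a binary menu with odds $\rho_t$, the space $U_t$ is spanned by $\kappa^L_t-\rho_t\kappa^R_t$, a row of Seror's matrix $H$.

The *rank condition* is $r(\mathcal T)=F-1$. By Theorem 1 of Seror (2026a), it is needed to identify relative weights even when the library is known.

**Definition 2.** A nonempty set $S$ of menus is *connected* if it has no partition into nonempty sets $S_1,S_2$ with $r(S_1)+r(S_2)=r(S)$. A system is connected if $\mathcal T$ is.

## 3 Identification of the Library

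### 3.1 Three moves

A **recoding** replaces each $K_t$ by $\gamma_tK_tG$, where the $\gamma_t$ are nonzero scalars and $G$ is invertible.

The other two moves require a *core*. Suppose there are linear coordinates $(u,(y_e)_e)$ on $\mathbb R^F$, where $u\in\mathbb R^m$, $m\ge3$, and the blocks $y_e$ may be empty. Suppose also that

$$K_t\omega=B_t\big(z_{e(t)}(u),\,y_{e(t)}\big)\qquad\text{for every }t,\tag{1}$$

where $B_t$ is linear, $e(t)$ is an index, and the pairs $z_e$ have one of the forms below. The move replaces every $z_e$ by $z_e^*$.

- **Inversion.** The indices are the pairs $e=ij$ with $i<j\le m$. Here $z_e=(u_i,u_j)$ and $z_e^*=(u_j,u_i)$.
- **Transposition.** The indices are $e=1,\dots,m$. Here $z_e=((Mu)_e,u_e)$ and $z_e^*=((M^\top u)_e,u_e)$. The matrix $M$ is irreducible: its nonzero entries form a strongly connected digraph.

Both nonlinear moves occur between deterministic libraries with positive weights.

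*Example 1.* Let $F\ge3$. For each $i<j$, take a menu at which rule $i$ says Left, rule $j$ says Right, and all others abstain. The odds are $\omega_i/\omega_j$. Reversing every recommendation and using weights $1/\omega_i$ gives the same data. The most prevalent rule becomes the least prevalent.

*Example 2.* Let $M$ be the adjacency matrix of a strongly connected digraph without loops. At menu $i$, rule $i$ says Right, its out-neighbors say Left, and the rest abstain. The odds satisfy $M\omega=\operatorname{diag}(\rho)\omega$. By the Perron–Frobenius theorem, $M^\top\omega'=\operatorname{diag}(\rho)\omega'$ has a positive solution. The reversed digraph therefore gives the same data.

### 3.2 The classification

**Theorem 1 (Equivalent libraries).** *Let $K$ be a connected system satisfying the rank condition, and let $K'$ be a system with the same number of rules. Then $K$ and $K'$ are equivalent if and only if a finite sequence of recodings, inversions and transpositions turns $K$ into $K'$.*

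*Proof sketch.* An equivalence induces a birational map between the weight spaces. Its second derivative is constrained at every menu. On a 3-connected piece of the rank function $r$, the constraints force the map to be linear unless the piece comes from a graph, in which case inversion is the only other possibility. Pieces with a single linear dependence produce transpositions. A decomposition theorem for matroids assembles the pieces. Appendix A gives the full proof. ∎

**Remark 1.** The hypotheses lose no generality. Any set of menus splits into connected components whose ranks add. These depend only on $X(K)$, and by dimension $X(K)$ is the product of their varieties. Within a component, discarding linearly dependent rules preserves the variety and gives the rank condition, by Lemma A.1. Thus Theorem 1, applied to each component, characterizes equivalence of arbitrary systems. The intermediate systems in a sequence of moves may have negative entries.

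Call $K$ *rigid* if every equivalent system with $F$ rules is a recoding of $K$. A *bottleneck* is a pair of proper subspaces $V_1,V_2\subset V$ with $\dim(V_1\cap V_2)\le2$ such that every $E_t$ lies in one of them.

**Corollary 2 (Rigidity).** *Let $K$ be connected, satisfy the rank condition, and have no bottleneck. Then $K$ is rigid, except possibly when all the $E_t$ are planes and either*

1. *they are coordinate planes of a single basis of $V$, or*
2. *at most $F$ of them are distinct.*

*Proof.* Suppose (1) holds with a nonempty block $y_e$. The forms in $(z_e,y_e)$ and the coordinates other than $y_e$ span two subspaces that make a bottleneck. If all blocks are empty, (1) gives one of the two exceptions. Outside these exceptions, no nonlinear move applies to $K$ or to any recoding of it. ∎

### 3.3 From equivalence to data

**Theorem 3 (Rivals).** *Let $K$ be a connected library satisfying the rank condition. Suppose its choice probabilities are observed in $N$ environments, where either*

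1. *$N=1$ and only deterministic libraries are considered, or*
2. *$N>F\sum_tn_t$.*

*For Lebesgue-almost all true weights, every rival has exactly $F$ rules and is obtained from $K$ by the moves of Theorem 1.*

*Proof sketch.* A library whose variety does not contain $X(K)$ fits only a lower-dimensional set of weights. There are finitely many libraries in the first case, and a dimension count handles the second. See Appendix B. ∎

If $K$ is also rigid, every rival is a recoding. The unobserved active mass $\mathbf 1^\top K_t\omega$ is then identified up to a menu factor and an environment factor.

### 3.4 Identification via rule disagreement

Now take deterministic rules and binary menus. The *disagreement matrix* $\Delta$ has a row for each menu and a column for each unordered pair of rules. An entry is one if the two rules recommend opposite options, and zero otherwise.

As in Seror (2026a), the attention rules A1 and A2 always say Left and Right, respectively. Other rules are called *structured*.

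**Theorem 4 (Point identification).** *Let $K$ be a deterministic library of $F\ge3$ rules on two-sided binary menus.*

1. *Suppose $\Delta$ has full column rank and more than $\binom F2$ distinct rows. For almost every $\omega$, every deterministic rival at $p(\omega)$ equals $K$ up to relabeling and has the same relative weights.*
2. *Suppose instead that $K$ is connected and rigid, satisfies the rank condition, and contains A1 and A2. Suppose every structured rule takes both sides, and every linear dependence among the columns of $\Delta$ involves only pairs containing an attention rule. Then the same conclusion holds for deterministic rivals that contain A1 and A2.*

*Proof sketch.* Row $t$ of $\Delta$ lists the coefficients of the quadratic form

$$q_t(c)=(\kappa_t^L\cdot c)(\kappa_t^R\cdot c).$$

In part 1, the hypotheses imply those of Corollary 2, so a rival is a recoding. A deterministic rule never recommends both sides, so every column of the recoding matrix is a common zero of the $q_t$. This forces the recoding to permute the rules. See Appendix B. ∎

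The surplus row in part 1 cannot be dropped: in Example 1, $\Delta$ is the identity matrix. Part 2 allows structured rules that never abstain. Each such rule $f$ creates the column dependence $\Delta_{f,\mathrm{A1}}+\Delta_{f,\mathrm{A2}}=\Delta_{\mathrm{A1},\mathrm{A2}}$.

## 4 Estimation

Given left-choice frequencies $\hat p_t$ and a tolerance $\varepsilon$, select a smallest deterministic library that fits every $\hat p_t$ within $\varepsilon$ at one positive weight vector.

**Theorem 5 (Exact recovery).** *Let $K$ satisfy the hypotheses of Theorem 4(1). For almost every $\omega$ there is $\delta>0$ with the following property. Take any finite list of menus displaying exactly the patterns of $K$, with any multiplicities. If*

$$\max_t|\hat p_t-p_t(\omega)|\le\varepsilon<\delta,$$

*then the selected library is the true one up to relabeling.*

The proof is in Appendix B. The error may come from sampling or from small differences in weights across menus. For instance, let the gate be continuous at a feature value $x$, where it takes such a value $\omega$. Suppose the features of the sampled menus approach $x$ uniformly, with the set of patterns fixed. Suppose also that each menu receives $n$ independent choices, with $n/\log|\mathcal T|\to\infty$. Hoeffding's inequality then gives exact recovery with probability tending to one, provided $\varepsilon\to0$ slowly enough.

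## 5 Applications

### 5.1 Similarity rules

Describe a binary menu by a vector $d\in\mathbb R^k$ of attribute differences. In the spirit of Rubinstein (1988), a *threshold rule* $f$ has an index $b_f\cdot d$ and a threshold $\tau_f>0$. It says Left if the index exceeds $\tau_f$, says Right if the index is below $-\tau_f$, and abstains otherwise.

**Proposition 6.** *Consider A1, A2 and $F_0\ge2$ threshold rules with pairwise linearly independent $b_f$. Suppose no threshold hyperplane of one rule contains an intersection of threshold hyperplanes of two other rules. Then there are $4F_0(F_0-1)$ menus on which the hypotheses of Theorem 4(1) hold.*

The proof is in Appendix B. Two attributes suffice for any number of rules, and the rivals that are excluded need not be threshold rules.

### 5.2 Extremum rules in risky choice

Recodings arise in practice. Seror's library contains the maximin, maximax and midrange rules MMn, MMx and MMa. Define a further rule Z. It follows MMn and MMx when both are active and agree, abstains when either abstains, and picks the *lower* midrange when they conflict. Wherever MMa is active, checking these three cases gives the identity of columns

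$$\mathrm{MMn}+\mathrm{MMx}=\mathrm{MMa}+\mathrm Z.$$

If $\omega_{\mathrm{MMn}}<\omega_{\mathrm{MMx}}$, replace MMn by Z with the same weight, and move that amount of weight from MMx to MMa. Choice probabilities on these menus are unchanged, although nobody now uses maximin. The opposite inequality is handled symmetrically.

Seror (2026a) reports that MMa is active on 9,668 of 9,831 menus. Without restrictions on the gate, only the remaining 163 can separate the two accounts.

## 6 Conclusion

When menus share weights, the rule library can be an object of identification. Abstention adds two nonlinear ambiguities to the linear one, and enough disagreement among deterministic rules removes all three.

The results have limits. They compare libraries of no greater size, and the conclusions about data hold for almost all weights. We give no lower bound on $\delta$ and no efficient algorithm for Theorem 5. We have not checked the conditions on `choices13k`.

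## Appendix A: Proof of Theorem 1

### A.1 Tools

Matroid terminology follows Oxley (2011). A simple matroid of rank $n\ge2$ is 3-connected exactly when it has no partition into two nonspanning sets whose ranks sum to at most $n+1$. We use four published results.

**(R)** *Rado's theorem.* One can choose independent vectors, one from each subspace in a finite list, if and only if any $k$ of the subspaces span dimension at least $k$.

**(CS)** *Cunningham (1981); Seymour (1980).* A 3-connected matroid of rank at least three has an element whose contraction has a 3-connected simplification.

**(CE)** *Cunningham and Edmonds (1980); Oxley (2011, Theorem 8.3.10).* A connected matroid with at least three elements is a 2-sum of matroids along a tree. Each node has at least three elements and is a circuit, a cocircuit (rank one), or 3-connected. No two circuit nodes are adjacent.

**(PM)** *Chatterjee et al. (2025, Theorem 1.1).* Let irreducible real matrices $M,M'$ have equal corresponding principal minors. Then $M$ can be turned into a matrix diagonally similar to $M'$ or $M'^\top$ by operations

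$$\begin{pmatrix}P&ab^\top\\cd^\top&Q\end{pmatrix}\longmapsto\begin{pmatrix}P&ac^\top\\bd^\top&Q^\top\end{pmatrix}\tag{2}$$

on irreducible matrices. Here $a,b,c,d$ are vectors, and the blocks correspond to a partition of the indices into two sets of size at least two.

We also use two elementary facts.

**(F1)** If a linear map acts by a scalar on each member of a connected family of subspaces, the scalars coincide. This holds because eigenspaces are independent.

**(F2)** If $\sum_i\alpha_i\mu_i=0$ for linear forms with the $\alpha_i$ independent, then $\mu_i=\sum_ja_{ij}\alpha_j$ for a skew-symmetric matrix $a$. To see this, extend the $\alpha_i$ to a basis and compare coefficients.

### A.2 The moves preserve equivalence

This is clear for recodings. For the other moves, it suffices to find, for generic $u$, a vector $u^*$ and nonzero scalars $\lambda_e$ with $z_e^*(u^*)=\lambda_ez_e(u)$. Setting $y_e^*=\lambda_ey_e$ then gives one inclusion of varieties, and the reverse move gives the other.

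For inversion, take $u_i^*=1/u_i$.

For transposition, put $\rho_i=(Mu)_i/u_i$ and $L=(\operatorname{diag}\rho-M)\operatorname{diag}u$. The rows of $L$ sum to zero. Fix an index $k$ and order the indices by their distance to $k$ in the digraph of $M$. For $i\ne k$, let $\pi(i)$ be the first $j$ with $M_{ij}\neq0$. It precedes $i$.

Give the coordinates of $u$ the values $1,\epsilon,\epsilon^2,\dots$ in this order. As $\epsilon\to0$, row $i$ of $L$ divided by $u_{\pi(i)}$ tends to $M_{i\pi(i)}(\mathbf e_i-\mathbf e_{\pi(i)})$. After deleting row and column $k$, the limit is triangular and invertible. So all principal cofactors of $L$ are generically nonzero.

Hence $L$ has a left null vector $u^*$ with no zero entry. It satisfies $M^\top u^*=\operatorname{diag}(\rho)u^*$, and $\lambda_e=u_e^*/u_e$ works.

### A.3 The transition map

From now on $\omega$ is generic and $U=\{\alpha\in V:\alpha(\omega)=0\}$. The differentials of ratios of entries of $K_t\omega$ span $U_t$. So $r(S)$ is the dimension of the projection of $X(K)$ to the menus in $S$, and equivalent systems have the same function $r$. Note also that

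$$U_S^\perp=\{x:K_tx\in\mathbb RK_t\omega\text{ for all }t\in S\}.$$

Always $\dim V_S\ge r(S)+1$. Call $S$ *tight* if equality holds, that is, if $U_S=V_S\cap U$. The next lemma is a form of the geometric Dilworth truncation of Lovász (1977).

**Lemma A.1.** *Connected sets are tight.*

*Proof.* Extend $x\in U_S^\perp$ to a smooth local field with $K_tx(\omega)=c_t(\omega)K_t\omega$ for $t\in S$. Differentiating gives $\alpha\circ Dx=c_t\alpha$ for $\alpha\in U_t$. By (F1), all $c_t$ equal one number $c$, so $x-c\omega\in V_S^\perp$. Thus $U_S^\perp=V_S^\perp\oplus\mathbb R\omega$. ∎

Let $K,K'$ be equivalent and satisfy the hypotheses of Theorem 1. Primes denote objects attached to $K'$. By the rank condition, Cramer's rule recovers $[\omega]$ from $([K_t\omega])_t$, and likewise for $K'$. So there is a real rational map $\phi$, homogeneous of degree one and birational on projective spaces, with

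$$K_t'\phi(\omega)=\lambda_t(\omega)K_t\omega.\tag{3}$$

We call the $\lambda_t$ *multipliers*. We may normalize $\phi$ by multiplying it by any nonzero rational function of degree zero.

The derivative $J=D\phi(\omega)$ is invertible. For $\alpha\in U$, define

$$(\Gamma\alpha)(x)=\tfrac12\,\alpha\big(J^{-1}D^2\phi(x,x)\big).$$

Homogeneity gives $D^2\phi(\omega,\cdot)=0$. Thus $\Gamma$ maps $U$ linearly into $S^2U$, the span of products of two forms in $U$. Expanding (3) to second order gives

$$U_t'\circ J=U_t,\qquad \Gamma\alpha=\mu_t\alpha\quad(\alpha\in U_t),\qquad\text{where }\mu_t=d\log|\lambda_t|.\tag{4}$$

Call such a map *radial* on a subspace if it is multiplication by a single linear form there.

A subspace $W\subseteq V$ of dimension at least two is *shared* if there are a linear injection $w\mapsto w'$ into $V'$ and a function $\lambda_W$ with $w'\circ\phi=\lambda_Ww$. Every $E_t$ is shared, as is every plane inside it. A basis of a shared subspace can be added to both systems as a new menu without destroying equivalence.

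If $E_t\subseteq W$, then $\lambda_t/\lambda_W$ is constant. Indeed, take two independent forms in $E_t$, with images $a_1,a_2$ under the injection for $E_t$ and $b_1,b_2$ under that for $W$. Then $a_1b_2=a_2b_1$, and unique factorization makes $a_1$ proportional to $b_1$. In particular, if $V$ is shared, then $K'$ is a recoding of $K$.

**Lemma A.2.** *Let $R_1,\dots,R_k$ be tight in both systems. Put $W=\bigcap_iV_{R_i}$, with $W=V$ if $k=0$, and suppose $U_0=W\cap U$ is nonzero. Then $\phi$ can be normalized so that $\Gamma U_0\subseteq S^2U_0$. If $\Gamma$ is then radial on $U_0$ at generic points, $W$ is shared. This is automatic when $\dim U_0=1$.*

*Proof.* By tightness and (4), composition with $J$ maps $W'\cap U'$ onto $U_0$. So a ratio of two forms in $W'$, composed with $\phi$, has its differential in $W$. It therefore depends only on the image of $\omega$ in $W^*$. The same holds with the systems exchanged.

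Normalize so that $w_0'\circ\phi=w_0$ for some nonzero $w_0\in W$ and $w_0'\in W'$. Then $\phi$ induces a map $\bar\phi:W^*\dashrightarrow W'^*$, birational on projective spaces, and $\Gamma U_0\subseteq S^2W\cap S^2U=S^2U_0$.

Radiality says that $D^2\bar\phi(x,x)$ lies in the span of $\bar\phi$ and $D\bar\phi(x)$. Along a generic line, $\bar\phi$ therefore solves a scalar linear differential equation of order two and stays in a plane. So a generic projective line is mapped birationally onto a line.

Write the projective map using coprime forms of degree $d$. A generic line misses their common zeros, so the restricted map has degree $d$. Hence $d=1$, and $W$ is shared. ∎

### A.4 Three-connected pieces

**Lemma A.3.** *Let vectors $\alpha_e$ span a real space $U$ of dimension $n\ge2$ and represent a simple 3-connected matroid. Let $\Gamma:U\to S^2U$ be linear and not radial, with $\Gamma\alpha_e=\mu_e\alpha_e$ for every $e$. Then the matroid is graphic.*

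*Proof.* We construct affinely independent $x_0,\dots,x_n\in U$ such that

$$\Gamma(x_i-x_j)=x_i^2-x_j^2\qquad\text{for all }i,j.\tag{5}$$

Subtracting a radial map $\alpha\mapsto\mu\alpha$ from $\Gamma$ translates such a simplex by $-\mu/2$.

The simplex suffices. Translate so that $x_0=0$. If $\sum a_ix_i$ divides $\sum a_ix_i^2$, then at most two coefficients are nonzero, and if there are two, they sum to zero. So each $\alpha_e$ is a multiple of some $x_i-x_j$.

*Base case.* If $n=2$, scale three of the vectors so that $\alpha_1+\alpha_2+\alpha_3=0$. By (F2), $\mu_1-\mu_3=c\alpha_2$ and $\mu_2-\mu_3=-c\alpha_1$. Here $c\ne0$ because $\Gamma$ is not radial. The three points whose pairwise sums are $\mu_1,\mu_2,\mu_3$ satisfy (5).

*Contraction.* Let $n\ge3$ and choose $y=\alpha_{e_0}$ by (CS). Subtract a radial map so that $\Gamma y=0$. Bars denote reduction modulo $y$.

The induced map $\bar\Gamma$ is not radial. Otherwise $\Gamma\alpha=\mu\alpha+y\,\Theta\alpha$ for a linear map $\Theta$, and every $\alpha_e$ with $e\ne e_0$ is an eigenvector of $\Theta$. These vectors are connected and span $U$. By (F1), $\Theta$ would be scalar and $\Gamma$ radial.

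By induction, $\bar\Gamma$ has a simplex $\bar x_1,\dots,\bar x_n$. After scaling, the elements $e\ne e_0$ are the edges of a multigraph $\mathcal G$, with

$$\bar\alpha_e=\bar x_i-\bar x_j,\qquad\bar\mu_e=\bar x_i+\bar x_j.$$

The simplification of $\mathcal G$ is 3-connected or a triangle. Choose a vertex $v$ such that the $\bar x_i$ with $i\ne v$ form a basis of $\bar U$.

*Lifting away from $v$.* Around an oriented cycle of $\mathcal G-v$ we have $\sum\alpha_e=ay$, and so $\sum\alpha_e\mu_e=0$. If $a\ne0$, these $\alpha_e$ are independent, and (F2) puts each $\mu_e$ in their span. This is impossible, since $\bar x_i+\bar x_j$ is not a combination of differences of basis vectors.

All cycle sums therefore vanish, and there are lifts $x_i$, $i\ne v$, with $\alpha_e=x_i-x_j$ on $\mathcal G-v$. Write $\mu_e=x_i+x_j+c_ey$. Around each cycle $\sum c_e\alpha_e=0$, so $c_e$ is constant on cycles. Since $\mathcal G-v$ is 2-connected or a single edge, $c_e$ is constant. Shifting the lifts makes it zero. Thus (5) holds away from $v$.

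*Lifting $v$.* For a lift $z$ of $\bar x_v$, define $\theta(z)\in U$ by

$$\Gamma(z-x_j)=z^2-x_j^2+y\,\theta(z).$$

This does not depend on $j\neq v$, and

$$\theta(z+ay)=\theta(z)-2az-a^2y.\tag{6}$$

Each edge $e=vj$ uses a lift $z_e$, with $\alpha_e=z_e-x_j$ and $\theta(z_e)\in\mathbb R(z_e-x_j)$. We claim:

$$\text{for each }j\neq v,\text{ the edges }vk\text{ with }k\ne j\text{ use at least two lifts.}\tag{7}$$

Otherwise $e_0$ and the edges $vj$ span dimension at most two, while the other elements span dimension at most $n-1$. This contradicts 3-connectivity.

Suppose at least three lifts are used. By (6), $\bar\theta$ is an affine function on the line of lifts. For $e=vj$, its value at $z_e$ lies on the axis $\mathbb R(\bar x_v-\bar x_j)$, and these axes are independent.

If $\bar\theta$ is nonconstant, its image is a line meeting the axes in three points. That line must be an axis, say the one for $j$. All edges $vk$ with $k\neq j$ then use the unique lift at which $\bar\theta=0$, contrary to (7).

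If $\bar\theta$ is constant, it lies on two different axes and is zero. Then $\theta$ vanishes at three lifts, contrary to (6).

So exactly two lifts are used. By (7), each is used with two different endpoints $j$, which forces $\theta=0$ at both. These two lifts and the $x_i$, $i\ne v$, form the required simplex. ∎

**Lemma A.4.** *Suppose all $U_t$ are lines and represent the cycle matroid of a simple 3-connected graph $\mathcal G$. Then $K'$ is a recoding of $K$ or of an inversion of $K$.*

*Proof.* The graph has $F$ vertices. For each vertex $v$, the edges of $\mathcal G-v$ form a connected set of rank $F-2$. By Lemma A.1, their matrices have a common kernel $\mathbb R\xi_v$ of dimension one. For an edge $ij$ we have $K_{ij}\xi_i\ne0$, because $U_{ij}\not\subseteq U_{\mathcal G-i}$. There are two cases.

*Multiplicative case.* If the $\xi_v$ are independent, write $\omega=\sum u_v\xi_v$. Then $E_{ij}=\operatorname{span}(u_i,u_j)$. Put $s_v=\log|u_v|$.

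*Additive case.* Otherwise, apply $K_{ij}$ to a dependence $\sum c_v\xi_v=0$. We find that $c_i=0$ if and only if $c_j=0$. So every dependence has full support, and it is unique up to scale. Rescale so that $\sum\xi_v=0$, and choose $\xi_0$ outside their span. Write $\omega=u_0\xi_0+\sum u_v\xi_v$ with $u_1=0$. Then $E_{ij}=\operatorname{span}(u_0,u_i-u_j)$. Put $s_v=u_v/u_0$.

In either case, the differences $s_v-s_1$ are local coordinates on projective weight space. The point $[K_{ij}\omega]$ is a Möbius function of $e^{s_i-s_j}$ in the first case and of $s_i-s_j$ in the second.

Apply the same construction to $K'$. Locally, $s_i'-s_j'=g_{ij}(s_i-s_j)$ for functions $g_{ij}$ of one variable. By (F1), their derivatives at $s_i-s_j$ agree across edges at every point. The differences on two distinct edges vary independently, so the common derivative is a constant $c\ne0$.

Since the relation on each edge is Möbius, the two systems are in the same case, and $c=\pm1$ in the multiplicative case. In the additive case, or if $c=1$, the map $\phi$ is projectively linear and $V$ is shared. Otherwise $[u']=[(b_v/u_v)_v]$ for constants $b_v$, and the map becomes linear after an inversion. ∎

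### A.5 Pieces with one dependence

Call $\mathcal T$ a *circuit of menus* if $m=|\mathcal T|\ge3$ and the spaces $U_t$ satisfy exactly one linear relation up to scale,

$$\sum_t\alpha_t=0,\qquad 0\ne\alpha_t\in U_t.$$

**Lemma A.5.** *If $\mathcal T$ is a circuit of menus and all $E_t$ are planes, then moves turn $K$ into $K'$.*

*Proof.* Here $F=m$. By (R), a generic combination of the rows of each $K_t$ gives a basis of $V$, and the same combinations give a basis of $V'$. The matrices $K_t$ and $K_t'$ have the same column space. In these bases we can therefore write

$$K_t\omega=B_t\big((Mu)_t,u_t\big),\qquad K_t'\omega'=B_t\big((M'u')_t,u_t'\big),$$

with the same injective $B_t$.

In the coordinates $\rho_t=(Mu)_t/u_t$, the common variety is an irreducible hypersurface. Its equation involves every $\rho_t$, because any $m-1$ of them are independent. The equation divides $\det(\operatorname{diag}\rho-M)$, which has degree one in each variable, so the two agree up to a constant. The same holds for $M'$. Hence $M$ and $M'$ have equal principal minors. Both are irreducible, since the determinant does not factor.

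Now apply (PM). Diagonal similarity is a recoding, and $M\mapsto M^\top$ is a transposition. So is (2). Write $u=(u^1,u^2)$ according to the blocks, and take core coordinates $(d^\top u^1,u^2)$ with the irreducible core matrix

$$\begin{pmatrix}0&b^\top\\c&Q\end{pmatrix}.$$

Assign all menus of the first block to the first core index, with the remaining coordinates of $u^1$ as its block $y$. Transposing this core gives (2). ∎

**Lemma A.6.** *Let $\mathcal T$ be a circuit of menus and $s\in\mathcal T$. At least one of the following holds.*

1. *There is an equivalent system $K''$ with $F$ rules such that each of the pairs $(K,K'')$ and $(K'',K')$ has two menus with equal multipliers.*
2. *The space $E_s\cap V_{\mathcal T\setminus s}$ is a plane.*

*Proof.* Normalize $\lambda_s=1$ and choose the $\alpha_t$ rationally in $\omega$. Applying $\Gamma$ to their relation and using (F2) gives

$$\mu_t=\sum_{k\ne s}a_{tk}\alpha_k\quad(t\ne s),\qquad a_{tk}=-a_{kt}.$$

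Form a graph on $\mathcal T\setminus s$ by joining $t$ and $k$ when $a_{tk}$ is not identically zero.

**Case 1: the graph is disconnected.** Partition its vertices into nonempty sets $C,\bar C$ with no edge between them. Define

$$\Phi(\omega)=(\lambda_tK_t\omega)_t,\qquad \Psi(\omega)=\big((\lambda_tK_t\omega)_{t\in C},\,(K_t\omega)_{t\notin C}\big).$$

We show that $\Psi$ takes values in a space of dimension $F$.

For $t\in C$ we have $\mu_t\in U_C$. The space $U_C$ does not change as the weight moves within $U_C^\perp$, so $\lambda_t$ is locally constant there. The same holds for $\bar C$. Also $U_C^\perp+U_{\bar C}^\perp=\mathbb R^F$, because $U_C\cap U_{\bar C}=0$.

Take $x\in U_C^\perp$ and $z\in U_{\bar C}^\perp$. Then $D^2\Phi(x,x)$ vanishes on $C\cup s$, and $D^2\Phi(z,z)$ vanishes on $\bar C\cup s$. The mixed term has components

$$D^2\Phi(x,z)_t=D^2\lambda_t(x,z)K_t\omega+d\lambda_t(x)K_tz+d\lambda_t(z)K_tx.$$

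Each is a multiple of $K_t\omega$. By (3) and the rank condition for $K'$, the mixed term is a multiple of $\Phi(\omega)$. Its $s$-component is zero, so it vanishes. Consequently

$$D^2\Psi(x+z,x+z)=D^2\Phi(z,z).$$

Since $J$ is invertible, the right side equals $D\Phi(w)$ for some $w$. Its components on $\bar C$ vanish, so

$$\lambda_tK_tw+d\lambda_t(w)K_t\omega=0\qquad(t\in\bar C).$$

Thus $w\in U_{\bar C}^\perp$, which gives $d\lambda_t(w)=0$ and then $K_tw=0$ on $\bar C$. Also $K_sw=0$. Hence $D\Phi(w)=D\Psi(w)$.

All second derivatives of $\Psi$ therefore lie in the image of $D\Psi$. Moreover $D\Psi$ is injective: its kernel lies in $U_{\mathcal T}^\perp=\mathbb R\omega$, and it sends $\omega$ to $\Psi(\omega)\ne0$. Its image is thus a locally constant space of dimension $F$ containing $\Psi(\omega)$. By rationality, this space contains all values of $\Psi$.

Take a basis of this space as the columns of $K''$. Then $X(K)\subseteq X(K'')$, with equality by dimension. The multipliers of $(K,K'')$ equal one on $\bar C\cup s$, and those of $(K'',K')$ equal one on $C\cup s$.

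**Case 2: the graph is connected.** Let

$$\mathcal R=\Big\{(\beta_t)\in\bigoplus_tE_t:\sum_t\beta_t=0\Big\}.$$

Since $\sum\dim U_t=F$, this space has dimension $m$. The evaluation map $\beta\mapsto(\beta_t(\omega))_t$ has kernel $\mathbb R\alpha$, where $\alpha=(\alpha_t)$. So it maps onto the vectors with sum zero. For an edge $tk$, choose $\beta=\beta^{tk}\in\mathcal R$ with evaluation $\mathbf e_t-\mathbf e_k$. Then $\beta_s\in U_s$. We claim that $\beta_s\in\mathbb R\alpha_s$.

Regard the $\alpha_j$ as differential one-forms, and restrict them to the linear slice $\Sigma=U_{\mathcal T\setminus\{s,t,k\}}^\perp$ through $\omega$. All but $\alpha_s,\alpha_t,\alpha_k$ vanish there. On $\Sigma$ we therefore have

$$d\log|\lambda_k/\lambda_t|=-a_{tk}(\alpha_t+\alpha_k)=a_{tk}\alpha_s.$$

Taking the exterior derivative shows that $d\alpha_s$ vanishes on $\Sigma_0=\Sigma\cap\ker\alpha_s$.

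For $x\in\Sigma_0$, the directional derivative $\partial_x\alpha$ belongs to $\mathcal R$. Differentiating $\alpha_j(\omega)=0$ shows that its evaluation is $-\alpha_t(x)(\mathbf e_t-\mathbf e_k)$. So $\partial_x\alpha\equiv-\alpha_t(x)\beta$ modulo $\alpha$. For $x,z\in\Sigma_0$, it follows that

$$0=d\alpha_s(x,z)=\alpha_t(z)\beta_s(x)-\alpha_t(x)\beta_s(z).$$

Thus $\alpha_t$ and $\beta_s$ are dependent modulo $\mathbb R\alpha_s+U_{\mathcal T\setminus\{s,t,k\}}$. The spaces $U_j$, $j\ne k$, are independent, and the claim follows.

Since the graph is connected, $\alpha$ and the $\beta^{tk}$ span the hyperplane $\{\beta_s(\omega)=0\}$ of $\mathcal R$. This hyperplane projects onto $\mathbb R\alpha_s$ in $E_s$. The projection of all of $\mathcal R$, which is $E_s\cap V_{\mathcal T\setminus s}$, therefore has dimension two. ∎

### A.6 Completion of the proof

Suppose some equivalent pair $(K,K')$ satisfying the hypotheses is not related by moves. Choose one with $F$ minimal, and then with $|\mathcal T|$ minimal. There are at least two menus, since otherwise $V=E_t$ is shared.

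**Step 1 (no two multipliers are proportional).** If two are, rescale one matrix of $K'$ to make them equal, and stack the two menus into one in both systems. Equation (3), connectedness and the rank condition persist. By minimality the stacked systems are related by moves, and these are also moves of the original systems.

This applies to every minimal counterexample. It implies that a shared subspace contains $E_t$ for at most one menu $t$.

**Step 2 (no split along a shared subspace).** We show that there are no proper subspaces $V_1,V_2$ such that $W=V_1\cap V_2$ is shared and every $E_t$ lies in one of them.

Suppose there are. Add $W$ as a menu, and partition $\mathcal T=\mathcal T_1\sqcup\mathcal T_2$ accordingly. The piece $\mathcal T_i\cup\{W\}$ has row span $V_i$. Each piece is connected: a part that separated from the rest of its piece, and did not contain the menu $W$, would separate from all other menus, since $V_1\cap V_2=W$.

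The corresponding pieces of $K'$ are equivalent to these. By Lemma A.1 their row spans have the same dimensions, so $V_1'\cap V_2'=W'$. Each piece satisfies the rank condition with fewer than $F$ rules, so the corresponding pieces are related by moves.

These moves extend to the whole system. Use coordinates $(\omega_1,y)$, where $\omega_1\in V_1^*$. The menus of $\mathcal T_2$ are linear functions of $(K_W\omega_1,y)$. To extend an inversion or transposition of the first piece, assign $\mathcal T_2$ to the index $e(W)$ and append $y$ to its block. To extend a recoding, rescale $\mathcal T_2$ and $y$ along with $W$. The second piece is unchanged, and we then treat it in the same way. Both systems are obtained by gluing their pieces along $W$, so the result is a recoding of $K'$, a contradiction.

**Step 3 (the decomposition tree).** If $U_t$ is a line, represent menu $t$ by a vector spanning it. If $k=\dim U_t\ge2$, represent it by $2k$ generic vectors in $U_t$. By (R), the resulting matroid depends only on $r$. It is connected. It is also simple, because two equal lines $U_s=U_t$ would give $E_s=E_t$ by Lemma A.1, contrary to Step 1.

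No 2-separation divides the vectors of a menu. Indeed, for each divided menu, choose a side containing at least $k$ of its vectors. That side spans $U_t$, so any vector of the menu on the other side spans the line common to the two sides. By simplicity there is only one such vector in total. Moving it across gives a partition into whole menus, whose spans still meet in that line by connectedness. Generic vectors avoid the finitely many lines that arise in this way.

Apply (CE). All vectors of a menu lie in one node. If there are several, that node is 3-connected and not graphic, because it has a four-point line as a minor.

Fix a node $\mathcal N$. Besides original vectors, it has one *virtual* element $e$ for each incident tree edge. Let $S_e$ be the set of menus beyond that edge. The element $e$ is represented by a vector $\alpha_e$ spanning $U_{S_e}\cap U_{\mathcal T\setminus S_e}$. If $U_{\mathcal N}$ denotes the span of all elements of the node, then

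$$U=U_{\mathcal N}\oplus\bigoplus_{e\text{ virtual}}Y_e,\qquad U_{S_e}=\mathbb R\alpha_e\oplus Y_e,\qquad Y_e\ne0.\tag{8}$$

A 2-sum of connected matroids is connected. So a connected subset of $\mathcal N$ with at least two elements remains connected when each virtual $e$ is replaced by $S_e$. If $\mathcal N$ is not a circuit, then $\mathcal N\setminus e$ is connected. Each $\mathcal T\setminus S_e$ is then connected, and hence tight in both systems.

**Step 4 (graphic nodes).** Suppose $\mathcal N$ is the cycle matroid of a simple 3-connected graph. If it has no virtual element, Lemma A.4 gives a contradiction.

Otherwise let $e$ be virtual. Take two cycles through $e$ whose remaining paths are internally disjoint. They expand to sets of menus $R_1,R_2$ with $R_1\cap R_2=S_e$. The sets $R_1$, $R_2$ and $R_1\cup R_2$ are connected, and (8) gives

$$r(R_1)+r(R_2)=r(R_1\cup R_2)+r(S_e).$$

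By Lemma A.1, $\dim V_{S_e}\le\dim(V_{R_1}\cap V_{R_2})=r(S_e)+1$. So $S_e$ is tight in both systems. By Lemma A.2, the plane $V_{S_e}\cap V_{\mathcal T\setminus S_e}$ is shared. Both spaces are proper, contrary to Step 2.

**Step 5 (other nodes that are not circuits).** Such a node is a cocircuit, or is 3-connected and not graphic. Put

$$W=\bigcap_{e\text{ virtual}}V_{\mathcal T\setminus S_e}.$$

By (8) and tightness, $W\cap U=U_{\mathcal N}$. Normalize as in Lemma A.2, so that $\Gamma U_{\mathcal N}\subseteq S^2U_{\mathcal N}$.

Every element $\alpha_e$ of the node divides $\Gamma\alpha_e$. For original vectors this is (4). For virtual ones, (4) gives $\Gamma\alpha_e\in U_{S_e}\cdot U$, and we project onto $U_{\mathcal N}$ using (8). Hence $\Gamma$ is radial on $U_{\mathcal N}$, either by Lemma A.3 or because that space is a line. So $W$ is shared.

If the node had two virtual elements, then for either one the spaces $W+V_{S_e}$ and $V_{\mathcal T\setminus S_e}$ would be proper and meet in $W$, contrary to Step 2. Every menu in the node has $E_t\subseteq W$, so by Step 1 there is at most one. The node is therefore a leaf holding a single menu, with $\dim E_t\ge3$.

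**Step 6 (conclusion).** Circuit nodes are not adjacent. So the tree consists either of two such leaves, or of one circuit node with some number of such leaves attached.

In the first case there are two menus, and their row spaces are proper and meet in a plane. This plane is shared, contrary to Step 2.

In the second case $\mathcal T$ is a circuit of menus. The first alternative of Lemma A.6 is impossible, since by Step 1 both of its pairs would be related by moves. So $E_s\cap V_{\mathcal T\setminus s}$ is a shared plane for every $s$. If some $\dim E_s\ge3$, the spaces $E_s$ and $V_{\mathcal T\setminus s}$ contradict Step 2. Thus every $E_s$ is a plane, and Lemma A.5 gives the final contradiction. ∎

## Appendix B: Remaining Proofs

### Proof of Theorem 3

Suppose a rival $K'$ has $X(K)\subseteq X(K')$. The first variety has dimension $F-1$, and the second is irreducible of dimension at most $F'-1\le F-1$. So the varieties coincide, $F'=F$, and Theorem 1 applies. It remains to exclude the other libraries.

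For any other library $K'$, the set $B(K')$ of true weights whose probabilities it can reproduce lies in a proper algebraic subset of $\mathbb R^F$. In case 1 there are finitely many libraries, so the union of these sets is null.

For case 2 we count dimensions, as in Sontag (2002). The sets $B(K')$ form a semialgebraic family with at most $P=F\sum_tn_t$ parameters. The union of $B(K')^N$ over the libraries with $\dim B(K')<F$ is semialgebraic of dimension at most $P+N(F-1)<NF$. It is therefore null. ∎

### Proof of Theorem 4

**Part 1.** Full column rank says that the $q_t$ span all monomials $c_fc_g$ with $f\ne g$.

*Rank and connectedness.* If $\dim V_S=k$, the forms $q_t$, $t\in S$, span dimension at most $\binom k2$. Indeed, restriction to some coordinate subspace of dimension $k$ is injective on $V_S$, and hence on $S^2V_S$. The restricted $q_t$ contain no squares.

Let the connected components of $\mathcal T$ have ranks $r_i\ge1$. Then $\sum r_i\le F-1$, and Lemma A.1 gives

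$$\binom F2\le\sum_i\binom{r_i+1}2.$$

This forces a single component, of rank $F-1$.

*No bottleneck.* Given a bottleneck, choose nonzero $x\in V_1^\perp$ and $z\in V_2^\perp$. Every $K_t$ annihilates $x$ or $z$, so the bilinear form of every $q_t$ vanishes at $(x,z)$. Hence $x_fz_g+x_gz_f=0$ for all $f\ne g$.

These equations force $x$ and $z$ to have the same support. On it, the nonzero ratios $z_f/x_f$ are pairwise opposite, so the support lies in some pair $\{f,g\}$. At a menu where $f$ and $g$ disagree, $K_t$ annihilates neither vector, a contradiction.

*Rigidity.* The plane $E_t$ determines the unordered pair $\{\kappa_t^L,\kappa_t^R\}$, as its nonzero 0–1 vectors of minimal support. So there are more than $\binom F2\ge F$ distinct planes. Corollary 2 shows that $K$ is rigid.

*Recodings.* By Theorem 3, a rival has the form $K_t'=\gamma_tK_tG$. Since it is deterministic, every column $c$ of $G$ satisfies $q_t(c)=0$ for all $t$. Thus $c_fc_g=0$ for $f\ne g$, and $G$ is a scaled permutation matrix. The two libraries have the same zero pattern up to relabeling, so they coincide. The rank condition identifies the relative weights.

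**Part 2.** Again $K_t'=\gamma_tK_tG$. Let $\omega'$ be the rival's weights. By the rank condition $G\omega'$ is proportional to $\omega$. Rescale so that $G\omega'=\omega$. Then all $\gamma_t>0$, so $K_tc\ge0$ for every column $c$ of $G$.

The hypothesis on $\Delta$ puts $c_fc_g$ in the span of the $q_t$ whenever $f\neq g$ are structured. So each column has at most one nonzero structured coordinate $c_f$. If it has one, let $a,b$ be its attention coordinates. Since $f$ takes both sides,

$$(a+c_f)b=0=a(b+c_f).$$

Hence $a=b=0$ or $a=b=-c_f$. In either case the corresponding rival rule takes both sides.

The rival's two attention rules therefore have no structured coordinate. They satisfy $ab=0$, so their columns are multiples of coordinate vectors. By invertibility, the other $F-2$ columns carry each structured coordinate exactly once. The equation $G\omega'=\omega$ then gives $c_f>0$, and $K_tc\ge0$ excludes $a=b=-c_f$. So $G$ is a scaled permutation matrix, and we conclude as in part 1. ∎

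### Proof of Theorem 5

The true library fits within $\varepsilon$. Any fitting library with at most $F$ rules comes within $2\varepsilon$ of $p(\omega)$.

Given such a library, keep one menu for each combination of true and alternative patterns that occurs. Only finitely many configurations arise, whatever the original list. In each, the true library still satisfies the hypotheses of Theorem 4(1).

Fix a configuration in which the alternative is not a relabeling. Let $R$ be the set of probability vectors it generates with positive weights. By Theorem 4, $p(\omega)\notin R$ for almost every $\omega$. The set $R$ is semialgebraic of dimension at most $F-1$, so $\overline R\setminus R$ has dimension less than $F-1$. By the rank condition, $p(\omega)$ also avoids this set for almost every $\omega$.

Thus $p(\omega)$ has positive distance from $R$ in the maximum norm. Take $2\delta$ to be the smallest of these finitely many distances. ∎

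### Proof of Proposition 6

Fix an ordered pair $(f,g)$ of distinct threshold rules. Choose a point where $b_f\cdot d=\tau_f$ and $b_g\cdot d=-\tau_g$, lying on no other threshold hyperplane. Nearby there are four menus at which $f$ says Left or abstains, $g$ says Right or abstains, and all other rules are unchanged.

Let $\ell(c)$ and $\varrho(c)$ be the left and right masses of the other rules. The alternating sum of the four forms $q_t$ is

$$(\ell+c_f)(\varrho+c_g)-(\ell+c_f)\varrho-\ell(\varrho+c_g)+\ell\varrho=c_fc_g.$$

So the span of the $q_t$ contains every monomial in two distinct threshold rules. The single differences $c_f\varrho$ and $\ell c_g$ then give $c_fc_{\mathrm{A2}}$ and $c_gc_{\mathrm{A1}}$. Once these are obtained for all rules, any $q_t$ gives $c_{\mathrm{A1}}c_{\mathrm{A2}}$. Hence $\Delta$ has full column rank.

Distinct patterns give distinct rows, because A1 always says Left. The menus for $(f,g)$ and for $(g,f)$ give two expressions for $c_fc_g$, and only the first uses a pattern in which $f$ says Left. The distinct rows are therefore linearly dependent, so there are more than $\binom F2$ of them. ∎
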